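# Limits of Independent Instruments: An Order Condition and a Fourth-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument with $m$ values identifies at most $m-1$ slopes through moment restrictions. If it is independent of the error term, it can identify any number $p$ of them. We determine how much of this gain survives with $n$ observations. For smooth response noise, once $p$ exceeds an explicit threshold, no first stage admits a valid confidence region of radius smaller in order than $n^{-1/4}+\sqrt{p/n}$. The bound is sharp: HSIC-X attains it for all $p\le n$ with a binary instrument that only changes the variance of the covariates. For Gaussian errors, the threshold is asymptotically $x_*(m-1)\log n$. We compute $x_*$ and the best exponent below the threshold. Finally, in a design used to benchmark HSIC-X, the exact rate for polynomials of degree $p$ is $n^{-1/(2\lceil p/2\rceil+2)}$.

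## 1. Introduction

Consider estimating a causal function $\phi(\cdot)^\top\theta$, with $\theta\in\mathbb R^p$, from confounded data and an instrument $Z$ with $m$ values. Methods based on uncorrelatedness require the order condition $p\le m-1$. Saengkyongam, Henckel, Pfister and Peters (2022), henceforth SHPP, instead use independence between $Z$ and the residuals. They show that a binary instrument can then identify nonlinear functions, and that $Z$ need not change the mean of the covariates. They prove that their estimator, HSIC-X, is consistent, and they obtain confidence regions by inverting independence tests.

In this work, we ask how precise such conclusions can be. A worst-case lower bound would say little, since an instrument can be arbitrarily weak. We therefore study the *best* case. The first stage may be chosen as favourably as possible, and the procedure may be tailored to it. We only require that the confidence region be valid whenever the instrument is independent of the error.

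The order condition then returns in a quantitative form (Table 1). With Gaussian errors, each instrument value supports only a multiple of $\log n$ parameters at a rate faster than $n^{-1/4}$. Beyond that point, further parameters do not change the best rate until $p$ reaches $\sqrt n$. From there on, one binary instrument can match unconfounded regression.

**Table 1.** Smallest radius of a valid confidence region over all first stages, for Gaussian errors, fixed $m$ and fixed $\delta>0$. The constant $x_*$ is defined in (5).

| Number of parameters | Smallest radius | Theorems |
|---|---|---|
| $p\sim x(m-1)\log n$, with $x\le x_*$ | $n^{-1/2+x/(4x_*)+o(1)}$ | 3 |
| $(x_*+\delta)(m-1)\log n\le p\le\sqrt n$ | $\asymp n^{-1/4}$ | 2, 3 |
| $\sqrt n\le p\le n$ | $\asymp\sqrt{p/n}$ | 1, 2 |

Section 2 gives the lower bound for general noise. Section 3 shows that HSIC-X attains it and locates the threshold. Section 4 treats the simulation design of SHPP with a polynomial basis. Appendix A contains the proofs.

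### 1.1 Further Related Work

Poirier (2017) studies efficient estimation under independence restrictions. For a treatment with a fixed finite support and a binary instrument, Loh (2019) proves generic identification and, under a rank condition, root-$n$ consistency. Dunker et al. (2014) and Centorrino et al. (2019) linearize the nonparametric problem and derive upper bounds under source conditions. Our operator $A$ below is a version of their linearization, which they recognize as ill-posed. Holovchak et al. (2025) obtain identification with few instruments under monotone first stages. These works do not give lower bounds that hold at every design.

A singular Jacobian is classically known to lead to the rate $n^{-1/4}$ or slower (Sargan, 1983; Rotnitzky et al., 2000; Dovonon and Hall, 2018). There, singularity is assumed and the dimension is fixed. We show that near-singularity is unavoidable, determine when it sets in, and allow $p$ up to $n$. We borrow the idea of matching moments before smoothing from work on mixtures (e.g., Wu and Yang, 2020).

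Changes in variance are also used by Lewbel (2012) and by the causal Dantzig (Rothenhäusler et al., 2019). The latter has root-$n$ confidence intervals with two environments for any fixed $p$. It assumes that the inner product of covariates and error is the same in both environments. Our results quantify what is lost when only independence is assumed.

## 2. A Barrier for Higher Order Moments

An *IV model* consists of a parameter $\theta$ in the closed unit ball $\Theta\subset\mathbb R^p$ and a *design* $D$. A design is a joint law of $(X,\epsilon,Z)$ with $\epsilon\perp\!\!\!\perp Z$. We observe $n\ge2$ i.i.d. copies of $(X,Y,Z)$, where
$$Y=\phi(X)^\top\theta+\epsilon .$$
The basis $\phi$ is known, and $1,\phi_1,\dots,\phi_p$ are linearly independent. These are the models of SHPP, without their centering conventions and with the intercept absorbed into $\epsilon$. A model is *identified* if $\epsilon+\phi(X)^\top\tau\perp\!\!\!\perp Z$ implies $\tau=0$.

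A confidence region $\hat C$ is *valid* if it contains $\theta$ with probability at least $0.95$ in every IV model. The *attainable radius* at $D$ is
$$r_n(D):=\inf\Big\{r:\ \text{some valid }\hat C\text{ satisfies }\mathbb P_{\theta,D}\big(\hat C\subseteq B(\theta,r)\big)\ge0.9\text{ for all }\theta\in\Theta\Big\},$$
where $B(\theta,r)$ is the closed Euclidean ball. The region may depend on $D$. We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable and consider the following assumptions.

**(A1)** $Z$ takes between $2$ and $m$ values, and $\|\phi(X)^\top v\|_4\le1$ for all unit vectors $v$.

**(A2)** $\epsilon=U+\epsilon_Y$, where $U\perp\!\!\!\perp Z$ and $\epsilon_Y\perp\!\!\!\perp(X,U,Z)$. The noise $\epsilon_Y$ has a positive smooth density $q$. With $\Lambda_t:=q(\epsilon_Y-t)/q(\epsilon_Y)$ and $S:=-q'(\epsilon_Y)/q(\epsilon_Y)$, there is $K\ge1$ such that, for $|t|\le1$ and $j\ge1$,
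$$\|S\|_4\le K,\quad \|\Lambda_t-1\|_4\le K|t|,\quad \|\Lambda_t-1-tS\|_2\le Kt^2,\quad \int|q^{(j)}|\le K^jj!. \tag{1}$$

The moment bound fixes the scale of the features. Apart from it, the dependence of $X$ on $Z$ and the confounder $U$ is arbitrary. Gaussian densities satisfy (1) by direct calculation. So do logistic and Student densities: for these, $q'/q$ and $q''/q$ are bounded, and Cauchy's estimates on a strip give the last bound.

**Theorem 1 (Lower bound at every design).** *Let $D$ satisfy (A1) and (A2), and let $L\ge1$ satisfy $\mathbb P(|U|>L)\le1/n$. There are $c,C>0$, depending only on $K$, such that the following hold with $N:=C(m-1)L\log n$.*

*(i) If $p\le n$, then $r_n(D)\ge c\sqrt{p/n}$.*

*(ii) There is a subspace $\mathcal V\subseteq\mathbb R^p$ of codimension at most $N$ with the following property. For every unit $v\in\mathcal V$ and $\|\theta\|\le1/2$, some identified IV model with parameter $\theta-cn^{-1/4}v$ has an $n$-sample law within total variation distance $1/2$ of that of $(\theta,D)$. In particular, $r_n(D)\ge cn^{-1/4}$ if $p>N$.*

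Part (ii) also limits point estimators. Each of them errs by at least $cn^{-1/4}/2$, with probability at least $1/4$, in one of the two models. The obstruction affects almost all coefficients when $p\gg N$, because all but at most $2N$ coordinate vectors have a projection onto $\mathcal V$ of length at least $1/\sqrt2$.

Intuitively, a parameter error $\tau$ changes the law of the residual at first and at second order. The first order change is smoothed by $\epsilon_Y$, so only about $N$ of its directions are visible. The second order change can be visible in all directions at once, as a difference of variances. Its size is $\|\tau\|^2$, which must exceed $n^{-1/2}$ to be detected.

## 3. Attaining the Barrier with HSIC

Let $K_R$ be the Gram matrix of the residuals $Y_i-\phi(X_i)^\top\theta$ for the kernel $e^{-(r-r')^2/2}$. Let $K_Z$ have entries $\mathbf 1\{Z_i=Z_j\}$, and let $H$ be the centering matrix. Define
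$$\widehat{\mathrm{HSIC}}(\theta):=n^{-2}\operatorname{tr}(K_RHK_ZH),\qquad \hat C_n:=\{\theta\in\Theta:\widehat{\mathrm{HSIC}}(\theta)\le20/n\}.\tag{2}$$
HSIC-X is a minimizer $\hat\theta$ of this criterion over $\Theta$. We take $\phi(x)=x$ and
$$X:=V+\kappa Z\xi,\qquad Z\sim\mathrm{Bernoulli}(1/2),\quad\xi\sim\mathcal N(0,I_p),\quad 0<\kappa\le1. \tag{3}$$
Here $Z$, $\xi$ and $(V,\epsilon)$ are independent, and $\|V^\top v\|_2\le1$ for unit $v$. The dependence between $V$ and $\epsilon$ is arbitrary. This is a multivariate version of the simulation design of SHPP without mean shift.

**Theorem 2 (Rate of HSIC-X).** *The region $\hat C_n$ is valid. Under (3), there is $C$, depending only on $\kappa$ and the law of $\epsilon$, such that for all $n,p$, all $\theta\in\Theta$ and all $M>0$,*
$$\mathbb P\Big(\hat C_n\cup\{\hat\theta\}\subseteq B\big(\theta,\,M(n^{-1/4}+\sqrt{p/n})\big)\Big)\ge1-C/M^2. \tag{4}$$

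Design (3) satisfies (A1) if $\kappa=1/3$ and $\|V^\top v\|_4\le1/2$. Hence, for any noise laws in (A2) and $N<p\le n$, the best radius over all first stages and all procedures has exact order $n^{-1/4}+\sqrt{p/n}$.

### 3.1 The Sharp Order Condition

Now let $U\sim\mathcal N(0,\rho^2)$ and $\epsilon_Y\sim\mathcal N(0,1-\rho^2)$, with $0<\rho<1$. Let $r_n^*(p,m)$ be the infimum of $r_n(D)$ over all bases and designs that satisfy (A1) and (A2) with these laws. Define $\lambda\in(0,1)$ and $x_*$ by
$$\lambda+\frac1\lambda=\sqrt{\frac{(1+\rho^2)(3+\rho^2)}{2\rho^2}},\qquad x_*:=\frac1{4\log(1/\lambda)}.\tag{5}$$

**Theorem 3 (Sharp threshold).** *Let $p\le n$ and $k:=\lceil p/(m-1)\rceil$. There are $c,C>0$, depending only on $\rho$, such that*
$$c\min\Big\{n^{-1/4},\frac{\lambda^{-k}}{k\sqrt n}\Big\}\le r_n^*(p,m)\le Cp^3\lambda^{-k}\sqrt{\frac{\log n}n}.$$

Since $\lambda^{-k}=n^{1/4}$ at $k=x_*\log n$, Theorems 1–3 give Table 1. The threshold is small. In the identifiability examples of SHPP, the confounder contributes half of the error variance, which corresponds to $x_*\approx0.47$. In their main simulation it contributes $16/17$, which corresponds to $x_*\approx1.98$.

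## 4. Polynomial Causal Functions

A given design can be much worse than the best one, even for fixed $p$. Consider
$$X:=Z\xi+W,\qquad\epsilon:=bW+\epsilon_Y,\qquad\phi(x):=(x,x^2,\dots,x^p),\tag{6}$$
where $Z\sim\mathrm{Bernoulli}(1/2)$ and $\xi,W,\epsilon_Y\sim\mathcal N(0,1)$ are independent, and $b\ne0$. For $b=-4$, these are the structural equations of SHPP (Section 5.1) without mean shift, here combined with a polynomial basis.

**Theorem 4 (Exact rate for polynomials).** *Design (6) is identified for every $p$. With $d:=\lceil p/2\rceil$,*
$$r_n(D)\asymp n^{-1/(2d+2)},$$
*where the constants depend on $p$ and $b$. The region $\hat C_n$ attains this rate, and $\|\hat\theta-\theta\|=O_{\mathbb P}(n^{-1/(2d+2)})$.*

Thus linear and quadratic bases give $n^{-1/4}$, cubic and quartic bases give $n^{-1/6}$, and so on. Each further odd power can cancel one more order of the signal produced by a wrong slope. No positive exponent applies to all identified models, even with Gaussian noise and polynomial causal functions.

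## 5. Conclusion and Future Work

Independence removes the order condition for identification, but a quantitative order condition remains for inference. Beyond it, no first stage improves on the rate that HSIC-X achieves with a binary change of variance.

Our lower bounds use smooth response noise and fourth moments, and we make no claim without them. Below the threshold, the bounds match only up to logarithmic factors for fixed $m$, and the upper bound uses a test other than HSIC. Like the consistency result of SHPP, our guarantees concern the global minimizer with a fixed bandwidth. It would be useful to cover the median heuristic and to remove the logarithmic gap.

## A. Proofs

Constants $c,C$ may change between lines and have the dependencies stated in the relevant theorem. We write $\|\cdot\|_{L^s}$ for Lebesgue norms and $\gamma$ for the standard Gaussian density and measure. The squared Hellinger distance is $\int(\sqrt{dP}-\sqrt{dQ})^2$. If it is at most $h^2$, then $\mathrm{TV}(P^n,Q^n)\le\sqrt n\,h$.

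### A.1 Auxiliary Results

For $\tau\in\mathbb R^p$, put $\Delta:=\phi(X)^\top\tau$. The residual at $\theta-\tau$ is $R:=\epsilon+\Delta$. Under (A2), let $g$ be the density of $\epsilon$ and $g_z$ the density of $R$ given $Z=z$. Both are positive. With $Z'$ an independent copy of $Z$, define
$$h(\tau)^2:=\mathbb E\int\big(\sqrt{g_Z}-\sqrt{g_{Z'}}\big)^2 .$$

**Lemma A.1.** *Assume (A2), let $Z$ be discrete and nonconstant, and let $\theta,\theta-\tau\in\Theta$. If $nh(\tau)^2\le1/100$, some identified IV model with parameter $\theta-\tau$ has an $n$-sample law within total variation distance $1/2$ of that of $(\theta,D)$. If moreover $\|\tau\|\le1$, then $r_n(D)\ge\|\tau\|$.*

*Proof.* Choose $z_0$ with $\mathbb E\int(\sqrt{g_Z}-\sqrt{g_{z_0}})^2\le h(\tau)^2$. Let $P$ be the observed law under $(\theta,D)$. Define $Q$ as follows. Draw $Z$ as under $P$, draw $R\sim g_{z_0}$ independently, and draw $X$ from its $P$-conditional law given $(R,Z)$. Set $Y:=\phi(X)^\top(\theta-\tau)+R$. This is an IV model with $dQ/dP=g_{z_0}(R)/g_Z(R)$. Its Hellinger distance from $P$ is at most $h(\tau)$, so $\mathrm{TV}(P^n,Q^n)\le0.1$.

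To enforce identification, choose $x_0,\dots,x_p$ whose feature vectors are affinely independent. On an independent event of probability $\eta:=1/(10n)$, replace $R$ by $0$. On that event, take $X=x_0$ if $Z=z_0$, and take $X$ uniform on $\{x_0,\dots,x_p\}$ otherwise. Define $Y$ by the same formula. This preserves $R\perp\!\!\!\perp Z$ and changes the $n$-sample law by at most $0.1$ in total variation.

Let $\tau'\ne0$. Off the added event, $R+\phi(X)^\top\tau'$ has no atoms, since $Q\ll P$. Its atom at $\phi(x_0)^\top\tau'$ therefore has mass $\eta$ given $Z=z_0$, and smaller mass given any other value of $Z$. So the model is identified.

Finally, take $\theta=0$. A valid region contains $-\tau$ with $P^n$-probability at least $0.45$. It cannot lie in $B(0,r)$ with probability $0.9$ unless $r\ge\|\tau\|$. ∎

For a function $a$ of $U$, define $Aa:=\mathbb E[a(U)S\mid\epsilon]$. Then
$$g(e)\,Aa(e)=-\mathbb E[a(U)q'(e-U)],\qquad\|Aa\|_s\le K\|a\|_s\quad(s=2,4).\tag{7}$$
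Put
$$a_z^\tau(u):=\mathbb E[\Delta\mid U=u,Z=z],\qquad s_z:=Aa_z^\tau,\qquad\mu_z:=\mathbb E[\Delta^4\mid Z=z].$$
Since $U\perp\!\!\!\perp Z$, Jensen's inequality gives $\|a_z^\tau\|_4^4\le\mu_z$. Define $I(\tau)^2:=\mathbb E\|s_Z-s_{Z'}\|_2^2$, where the outer expectation is over $(Z,Z')$. The map $I$ is a seminorm.

**Lemma A.2.** *Under (A1) and (A2),*
$$\big\|\sqrt{g_z}-\sqrt g\,(1+s_z/2)\big\|_{L^2}^2\le C\mu_z .$$
*Consequently, $h(\tau)\le C(I(\tau)+\|\tau\|^2)$.*

*Proof.* Condition on $Z=z$. Let $\tilde\Delta:=\Delta\mathbf 1\{|\Delta|\le1\}$, and let $\tilde g_z$ be the density of $\epsilon+\tilde\Delta$. Then
$$\int(\sqrt{g_z}-\sqrt{\tilde g_z})^2\le2\,\mathbb P(|\Delta|>1\mid Z=z)\le2\mu_z.$$
The ratio $\ell_z:=\tilde g_z/g$ satisfies $\ell_z(\epsilon)=\mathbb E[\Lambda_{\tilde\Delta}\mid\epsilon,Z=z]$. Also, $s_z(\epsilon)=\mathbb E[\Delta S\mid\epsilon,Z=z]$. By Jensen's inequality, (1) and $|\Delta-\tilde\Delta|\le\Delta^2$,
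$$\|\ell_z-1\|_4^4\le K^4\mu_z,\qquad\|\ell_z-1-s_z\|_2\le2K\mu_z^{1/2}.$$
The first claim now follows from $|\sqrt y-1-(y-1)/2|\le(y-1)^2/2$ for $y\ge0$. The second follows from the triangle inequality and $\mathbb E\mu_Z\le\|\tau\|^4$. ∎

For $Z\sim\mathrm{Bernoulli}(1/2)$, put $\tilde Z:=Z-1/2$ and $\chi_z(t):=\mathbb E[e^{itR}\mid Z=z]$. Define the following functions of $t$:
$$T(\tau):=\frac{\chi_1-\chi_0}4,\quad T_n(\tau):=\frac1n\sum_j(Z_j-\bar Z)e^{itR_j},\quad G(\tau):=\frac1n\sum_j\tilde Z_je^{itR_j}-T(\tau).$$
Let $\|\cdot\|_\gamma$ be the norm of $L^2(\gamma)$. Since $\mathbf 1\{Z_i=Z_j\}=1/2+2\tilde Z_i\tilde Z_j$,
$$\widehat{\mathrm{HSIC}}(\theta-\tau)=2\|T_n(\tau)\|_\gamma^2 .\tag{8}$$

**Lemma A.3.** *There is a random variable $\zeta$ with $\mathbb E\zeta^2\le1/n$ such that, for all $\tau$,*
$$\|T_n(\tau)-T(\tau)\|_\gamma\le\zeta+\|G(\tau)-G(0)\|_\gamma.$$
*Moreover, for an absolute constant $C$,*
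$$\mathbb E\sup_{\|\tau\|\le r}\|G(\tau)-G(0)\|_\gamma^2\le Cr^2\,\mathbb E\|\phi(X)\|^2/n .$$

*Proof.* Take $\zeta:=|\bar Z-1/2|+\|G(0)\|_\gamma$. Each summand has second moment at most $1/(4n)$.

For the second claim, fix $t$. The real and imaginary parts of $y\mapsto\tilde Z_j(e^{it(\epsilon_j+y)}-e^{it\epsilon_j})$ are $|t|$-Lipschitz and vanish at zero. Apply symmetrization and the contraction inequality with the convex function $y^2$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). With independent random signs $\sigma_j$, this gives
$$\mathbb E\sup_{\|\tau\|\le r}|G(\tau)(t)-G(0)(t)|^2\le Ct^2\,\mathbb E\sup_{\|\tau\|\le r}\Big|\frac1n\sum_j\sigma_j\phi(X_j)^\top\tau\Big|^2=\frac{Ct^2r^2\,\mathbb E\|\phi(X)\|^2}n .$$
Integrate against $\gamma$. ∎

### A.2 Proof of Theorem 1

**(i)** Let $\theta_\omega:=\beta\omega/\sqrt n\in\Theta$ for $\omega\in\{\pm1\}^p$, with $\beta:=1/(15K)$. The squared Hellinger distance between $q$ and $q(\cdot-t)$ is at most $2K^2t^2$. This follows from (1) for $|t|\le1$ and is trivial otherwise. Conditioning on $(X,U,Z)$ shows that neighbouring vertices have $n$-sample laws within total variation distance $\sqrt8K\beta\le0.2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ has expected Hamming loss at least $(p/2)(1-0.2)$ at some vertex.

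Given a valid region that attains radius $r$, let $\hat\omega$ be the first vertex with $\theta_{\hat\omega}\in\hat C$, or a fixed vertex if there is none. With probability at least $0.85$, we have $\|\theta_{\hat\omega}-\theta_\omega\|\le r$. Hence $0.4p\le nr^2/(4\beta^2)+0.15p$, so $r\ge\beta\sqrt{p/n}$.

**(ii)** Partition $[-L,L]$ into $\lceil2KL\rceil$ intervals of length at most $1/K$. Choose a positive integer $l\le C\log n$ with $K(l+1)2^{-l}\le n^{-3/4}$, and fix a value $z_0$ of $Z$. Let $\mathcal V$ consist of the $v$ for which
$$\mathbb E\big[(a_z^v-a_{z_0}^v)(U)\,U^j\,\mathbf 1\{U\in J\}\big]=0$$
for all $z\ne z_0$, all $0\le j<l$ and all intervals $J$ of the partition. These are at most $N$ linear constraints.

Take a unit $v\in\mathcal V$ and two values $z,z'$. Put $a:=a_z^v-a_{z'}^v$ and $\bar a:=a\mathbf 1_{[-L,L]}$. On each interval, expand $u\mapsto q'(e-u)$ about the midpoint to degree $l-1$. By (1), the remainder has $L^1(de)$ norm at most
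$$(2K)^{-l}K^{l+1}(l+1)!/l!\le n^{-3/4}.$$
The constraints remove the polynomial part from (7). Therefore $\|A\bar a\|_1\le n^{-3/4}\|a\|_4$. By Hölder's inequality,
$$\|A\bar a\|_2\le\|A\bar a\|_1^{1/3}\|A\bar a\|_4^{2/3}\le Kn^{-1/4}\|a\|_4,$$
$$\|A(a-\bar a)\|_2\le K\|a\|_4\,\mathbb P(|U|>L)^{1/4}\le Kn^{-1/4}\|a\|_4 .$$
Since $\mathbb E\|a_Z^v-a_{Z'}^v\|_4^2\le4$, we get $I(v)\le4Kn^{-1/4}$. For $\tau=cn^{-1/4}v$ with $c$ small, Lemma A.2 gives $nh(\tau)^2\le1/100$. Lemma A.1 completes the proof. ∎

### A.3 Proof of Theorem 2

At the true parameter of any IV model, $K_R$ and $K_Z$ are independent, and $\mathbb E[HK_ZH]=\mathbb P(Z\ne Z')H$. Thus
$$\mathbb E\,\widehat{\mathrm{HSIC}}(\theta)\le n^{-2}\,\mathbb E\operatorname{tr}(K_RH)\le1/n.$$
Markov's inequality proves validity.

Now assume (3) and let $\|\tau\|\le2$. Then $\chi_1(t)=\chi_0(t)e^{-\kappa^2t^2\|\tau\|^2/2}$. Moreover, $|\chi_0(t)|\ge|\mathbb Ee^{it\epsilon}|-2|t|\ge1/2$ on a neighbourhood of zero that depends only on the law of $\epsilon$. It follows that
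$$\|T(\tau)\|_\gamma\ge c_0\|\tau\|^2$$
for some $c_0>0$. Also, $\mathbb E\|X\|^2\le2p$.

Put $r_j:=2^jM(n^{-1/4}+\sqrt{p/n})$. Consider the event on which $\zeta\le M/\sqrt n$ and
$$\sup_{\|\tau\|\le r_{j+1}}\|G(\tau)-G(0)\|_\gamma\le c_0r_j^2/2\qquad\text{for all }j\ge0 .$$
By Lemma A.3 and Markov's inequality, it fails with probability at most $M^{-2}+C\sum_jp/(nr_j^2)\le C/M^2$.

On this event, $\|T_n(0)\|_\gamma\le M/\sqrt n$, whereas every $\tau$ with $r_0<\|\tau\|\le2$ satisfies
$$\|T_n(\tau)\|_\gamma\ge c_0\|\tau\|^2/2-M/\sqrt n\ge(c_0M^2/2-M)/\sqrt n .$$
For $M$ above a constant, this exceeds $\max\{M,\sqrt{10}\}/\sqrt n$. By (8), $\theta-\tau$ is then neither a minimizer nor an element of $\hat C_n$. For smaller $M$, (4) holds after enlarging $C$. ∎

### A.4 Proof of Theorem 3

We diagonalize the smoothing operator, derive the lower bound, and then construct a design and a region for the upper bound.

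**Step (1): Diagonalization.** Write $U=\rho W$ and regard functions of $U$ as functions of $W$. Here $g=\gamma$.

Let $\psi_j$ be the orthonormal Hermite functions. They satisfy $|\psi_j|\le1$. Both $x\psi_j$ and $\psi_j'$ are combinations of $\psi_{j-1}$ and $\psi_{j+1}$ with coefficients at most $\sqrt{j+1}$ in absolute value. Hölder's inequality with the weight $1+|x|$ then gives $\|\psi_j\|_{L^{4/3}}\le C\sqrt{j+1}$. Mehler's formula states that
$$\sum_{j\ge0}\lambda^j\psi_j(x)\psi_j(y)=\frac1{\sqrt{\pi(1-\lambda^2)}}\exp\Big(-\frac{(1+\lambda^2)(x^2+y^2)-4\lambda xy}{2(1-\lambda^2)}\Big).$$

Let $\gamma_\rho$ be the joint density of $(W,\epsilon)$. The kernel $\gamma(w)^{-1/4}\gamma_\rho(w,e)\gamma(e)^{-1/2}$ is proportional to $\exp(-b_1w^2-b_2e^2+2b_3we)$, with
$$b_1=\frac{3+\rho^2}{8(1-\rho^2)},\qquad b_2=\frac{1+\rho^2}{4(1-\rho^2)},\qquad b_3=\frac{\rho}{2(1-\rho^2)}.$$
By (5), $b_3/\sqrt{b_1b_2}=2\lambda/(1+\lambda^2)$. After rescaling the two variables, the kernel therefore equals $\kappa_0\sum_j\lambda^j\alpha_j(w)\beta_j(e)$. Here $\kappa_0>0$, and $(\alpha_j)$ and $(\beta_j)$ are orthonormal dilations of $(\psi_j)$, with dilation factors depending only on $\rho$.

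Put $c_j(a):=\int a\gamma^{1/4}\alpha_j$, so that $|c_j(a)|\le C\sqrt{j+1}\,\|a\|_4$. By (7), $\gamma Aa=-\partial_e\int a(w)\gamma_\rho(w,e)\,dw$. Hence
$$\sqrt\gamma\,Aa=\kappa_0\Big(\frac e2-\partial_e\Big)\sum_j\lambda^jc_j(a)\beta_j.\tag{9}$$
The geometric decay justifies termwise integration and differentiation.

**Step (2): Lower bound.** Fix any admissible design and a value $z_0$. Since $(m-1)(k-1)<p$, there is a unit $v$ with $c_j(a_z^v-a_{z_0}^v)=0$ for all $z$ and all $j<k-1$. By (9),
$$I(v)\le C\sum_{j\ge k-1}(j+1)\lambda^j\le Ck\lambda^k.$$
Apply Lemmas A.2 and A.1 with $\tau=c\min\{n^{-1/4},\lambda^{-k}/(k\sqrt n)\}\,v$.

**Step (3): The design.** We may assume $m\le p+1$, since discarding further values leaves $k=1$ unchanged. Then $(m-1)k\le2p$.

For $y\in\mathbb R^{k+1}$, let $a[y]:=\gamma^{-1/4}\sum_{j\le k}y_j\alpha_j$. Orthonormality and the uniform bound on the $\alpha_j$ give $\|a[y]\|_4^4\le Ck\|y\|^4$. Let $f(r):=e^{-r^2/2}$. The subspace
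$$\mathcal Y:=\{y:\mathbb E[a[y](W)f'(\epsilon)]=0\}$$
has dimension at least $k$. Split $\tau\in\mathbb R^p$ into blocks $\tau_1,\dots,\tau_{m-1}$ of length at most $k$. Identify each block with an element of $\mathcal Y$ through a fixed linear isometric embedding.

Let $Z$ be uniform on $\{0,\dots,m-1\}$ and $\xi\sim\mathcal N(0,I_p)$, with $Z,\xi,W,\epsilon_Y$ independent. Take $\phi(x)=x$. Set $X=0$ if $Z=0$. If $Z=z\ge1$, define $X$ by
$$X^\top\tau=\eta k^{-1/4}a[\tau_z](W)+\xi^\top\tau/3\qquad\text{for all }\tau.$$
For small $\eta=\eta(\rho)>0$, we have $\mu_z\le\|\tau\|^4$ for all $z$. So (A1) and (A2) hold.

**Step (4): The region.** We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) in the following form. For a class of sets with VC dimension $d_0\ge1$, an i.i.d. sample of size $n_0$ and $\delta\le1/2$, with probability at least $1-\delta$,
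$$\sup_E\big|\sqrt{\hat{\mathbb P}(E)}-\sqrt{\mathbb P(E)}\big|\le C\sqrt{\big(d_0\log(2n_0)+\log(1/\delta)\big)/n_0}.$$
The slabs $\{(x,y):y-x^\top\theta'\in J\}$, with $J$ an interval, have VC dimension $O(p)$. For $n/(2m)\le n_0\le n$ and $\delta=1/(20m)$, the bound is thus at most
$$t:=C_1p\sqrt{\log n/n},$$
where $C_1$ is a large absolute constant. We may assume $t\le1$, since otherwise the region $\Theta$ proves the claim.

If some value in $\{0,\dots,m-1\}$ occurs fewer than $n/(2m)$ times, report $\Theta$. Otherwise, report all $\theta'\in\Theta$ such that, for all these values $z$ and all intervals $J$,
$$\Big|\hat{\mathbb P}(Y-X^\top\theta'\in J\mid Z=z)^{1/2}-\hat{\mathbb P}(Y-X^\top\theta'\in J\mid Z=0)^{1/2}\Big|\le2t.$$
Conditioning on $Z_1,\dots,Z_n$ and applying the deviation bound within each group shows that this region is valid.

In our design, some group is too small with probability at most $me^{-n/(8m)}\le0.05$. Given $Z=0$, the residual has law $\gamma$. Hence, with probability at least $0.9$, every reported $\theta-\tau$ satisfies
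$$\big|\mathbb P(R\in J\mid Z=z)^{1/2}-\gamma(J)^{1/2}\big|\le4t\qquad\text{for all }z\text{ and }J.\tag{10}$$
It remains to bound any $\tau$ with $\|\tau\|\le2$ that satisfies (10).

**Step (5): The second order signal.** The superlevel sets of $f$ are intervals. Thus (10) implies $|\mathbb E[f(R)\mid Z=1]-\mathbb Ef(\epsilon)|\le8t$.

Let $\nu:=\|\tau\|^2/9$, let $f_\nu$ be the convolution of $f$ with $\mathcal N(0,\nu)$, and put $\Delta_1:=\eta k^{-1/4}a[\tau_1](W)$. Then $\|\Delta_1\|_2\le C\eta\|\tau\|$ and $\sup|f_\nu'-f'|\le C\nu$. By Taylor's formula and the definition of $\mathcal Y$,
$$\mathbb E[f(R)\mid Z=1]=\mathbb Ef_\nu(\epsilon)+\mathbb E[\Delta_1(f_\nu'-f')(\epsilon)]+O(\mathbb E\Delta_1^2)=(2+\nu)^{-1/2}+O(\eta\|\tau\|^2).$$
Since $\mathbb Ef(\epsilon)=2^{-1/2}$, a small enough choice of $\eta$ gives $\|\tau\|^2\le Ct$.

**Step (6): The first order signal.** By Step (5), $\|s_z\|_4^2\le Ct$, and the remainder in Lemma A.2 has norm at most $Ct$. We claim that, for all intervals $J$,
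$$\Big|\int_J\gamma s_z\Big|\le Ct\,\gamma(J)^{1/2}.\tag{11}$$
If $\gamma(J)\le t^2$, this follows from $\int_J\gamma|s_z|\le\|s_z\|_4\gamma(J)^{3/4}$. Otherwise, (10) and Lemma A.2 show that the $L^2(J)$ norm of $\sqrt\gamma(1+s_z/2)$ is within $Ct$ of $\gamma(J)^{1/2}$. Squaring, and using $\int_J\gamma s_z^2\le\|s_z\|_4^2\gamma(J)^{1/2}$, gives (11).

Fix $z\ge1$ and put $F:=\sqrt\gamma s_z$. Here $a_z^\tau=\eta k^{-1/4}a[\tau_z]$, so (9) shows that $F$ lies in the span of $\beta_0,\dots,\beta_{k+1}$. For a Schwartz function $y$, integration by parts gives
$$\|ey/2-y'\|_{L^2}^2=\|ey/2+y'\|_{L^2}^2+\|y\|_{L^2}^2.$$
Together with (9), this yields
$$\|F\|_{L^2}\ge ck^{-1/4}\lambda^k\|\tau_z\|.\tag{12}$$

The Hermite recurrences give $\|eF\|_{L^2}+\|F'\|_{L^2}\le C\sqrt k\|F\|_{L^2}$. At least half of $\int F^2$ therefore lies in $\{|e|\le C\sqrt k\}$. Some $e_0$ in this set satisfies $|F(e_0)|\ge ck^{-1/4}\|F\|_{L^2}$.

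Since $|F(e)-F(e_0)|\le\|F'\|_{L^2}|e-e_0|^{1/2}$, there is an interval $J\ni e_0$ of length $ck^{-3/2}$ on which $F$ has constant sign and $|F|\ge|F(e_0)|/2$. The density $\gamma$ varies by a bounded factor on $J$. Thus
$$\Big|\int_J\gamma s_z\Big|=\int_J\sqrt\gamma\,|F|\ge ck^{-1}\|F\|_{L^2}\,\gamma(J)^{1/2}.$$
With (11) and (12), this gives $\|\tau_z\|\le Ck^{5/4}\lambda^{-k}t$. Summing squares over the blocks,
$$\|\tau\|\le C\sqrt{m-1}\,k^{5/4}\lambda^{-k}t\le Cp^3\lambda^{-k}\sqrt{\log n/n}.\qquad∎$$

### A.5 Proof of Theorem 4

Identify $\tau$ with the polynomial $\delta(x):=\phi(x)^\top\tau$. All norms on polynomials below are taken in fixed finite-dimensional spaces, where they are equivalent.

**Step (1): Identification.** If $\delta$ has degree one, the variance of $R$ depends on $Z$. Suppose $\delta$ has degree $j\ge2$ and leading coefficient $a$. As $s\to\infty$, the $L^s$ norm of $R$ given $Z=z$ is
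$$|a|(1+z)^{j/2}\|W^j\|_s+O(s^{(j-1)/2}),$$
and $\|W^j\|_s\asymp s^{j/2}$. So the two conditional laws differ. Hence $T(\tau)\ne0$ for every $\tau\ne0$.

**Step (2): Reduction to polynomials.** For a polynomial $Q$, let
$$\Gamma Q(x):=\mathbb EQ(x+\sqrt2W)-\mathbb EQ(x+W).$$
Then $\Gamma x^j=\binom j2x^{j-2}$ plus terms of lower degree. Thus $\Gamma$ annihilates affine functions and maps $x^2\mathbb R[x]$ bijectively onto $\mathbb R[x]$, lowering degrees by two. Define
$$F(\delta)(x):=\sum_{j=1}^{d+1}\frac{(x/b)^{j-1}}{j!}\,\Gamma[\delta^j](x).$$
Given $Z=z$, the pair $(X,\epsilon)$ is Gaussian with covariance $b$. Therefore
$$\mathbb E[e^{it\epsilon}Q(X)\mid Z=z]=e^{-(1+b^2)t^2/2}\,\mathbb EQ(itb+\sqrt{1+z}\,W).$$
Expanding $e^{it\delta(X)}$ gives
$$\chi_1(t)-\chi_0(t)=it\,e^{-(1+b^2)t^2/2}F(\delta)(itb)+O(|t|^{d+2}\|\tau\|^{d+2}).\tag{13}$$

**Step (3): The order of vanishing.** Put $\delta_1:=x$. There are unique $\delta_2,\dots,\delta_{d+1}\in x^2\mathbb R[x]$ with
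$$F\Big(\sum_{l\le d+1}s^l\delta_l\Big)=O(s^{d+2}).$$
Indeed, the coefficient of $s^l$ is $\Gamma\delta_l$ plus an expression in $\delta_1,\dots,\delta_{l-1}$.

By induction, $\deg\delta_l\le2l-1$. For a product of $j$ factors whose indices sum to $l$ has degree at most $2l-j$, so it contributes degree at most $2l-3$ to $F$.

Let $c_l$ be the coefficient of $x^{2l-1}$ in $\delta_l$, and put $y:=\sum_lc_ls^lx^{2l-1}$. The coefficient of $s^lx^{2l-3}$ in $F$ involves only these leading coefficients and the leading part $\partial_x^2/2$ of $\Gamma$. Hence, modulo $s^{d+2}$,
$$0=\sum_{j\ge1}\frac{(x/b)^{j-1}}{j!}(y^j)''=e^{xy/b}\Big(y''+\frac xb(y')^2\Big).$$
Together with $c_1=1$, this determines the $c_l$ recursively. The equation is solved by $y'=s/(1+sx^2/(2b))$. Consequently,
$$c_l=\frac{(-2b)^{1-l}}{2l-1}\ne0,$$
and $E:=\Gamma\delta_{d+1}$ has degree exactly $2d-1>p-2$.

The polynomial $\delta^{(s)}:=\sum_{l\le d}s^l\delta_l$ has degree at most $2d-1\le p$, and
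$$F(\delta^{(s)})=-s^{d+1}E+O(s^{d+2}).\tag{14}$$
Every small $\delta$ in the model can be written as $\delta^{(s)}+w$, where $s$ is its linear coefficient and $w\in\operatorname{span}(x^2,\dots,x^p)$. Then $|s|+\|w\|\asymp\|\delta\|$. Since $F-\Gamma$ contains only terms of degree at least two in $\delta$,
$$F(\delta)=\Gamma w-s^{d+1}E+O\big(\|\delta\|(\|w\|+|s|^{d+1})\big).$$
The linear map $(w,\sigma)\mapsto\Gamma w-\sigma E$ is injective, because $\deg\Gamma w\le p-2<\deg E$. For small $\delta$, we obtain
$$\|F(\delta)\|\ge c(\|w\|+|s|^{d+1})\ge c\|\delta\|^{d+1}.\tag{15}$$

**Step (4): Upper bound.** By (13) and (15), $\|T(\tau)\|_\gamma\ge c\|\tau\|^{d+1}$ near zero. Step (1), continuity and compactness extend this to $\|\tau\|\le2$. Lemma A.3 gives
$$\mathbb E\sup_{\|\tau\|\le2}\|T_n(\tau)-T(\tau)\|_\gamma^2\le C/n.$$
Use (8) and Markov's inequality. For $M\ge1$, with probability at least $1-C/M^2$, every $\theta-\tau\in\hat C_n\cup\{\hat\theta\}$ satisfies $\|\tau\|^{d+1}\le CM/\sqrt n$.

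**Step (5): Lower bound.** Take $\delta=\delta^{(s)}$ with $s$ small. Every fixed moment norm of $\Delta=\delta(X)$ is $O(|s|)$. Thus $\mathbb P(|\Delta|>1)$ vanishes faster than any power of $s$.

Use $\tilde\Delta$ and $\ell_z$ from the proof of Lemma A.2. For standard Gaussian noise, $\Lambda_t=\sum_jt^j\mathrm{He}_j(\epsilon_Y)/j!$, where $\mathrm{He}_j$ are the Hermite polynomials. For $|t|\le1$, the terms with $j>d+1$ have total $L^2$ norm $O(|t|^{d+2})$. It follows that $\|\ell_z-\Pi_z\|_2=O(|s|^{d+2})$, where
$$\Pi_z(\epsilon):=\sum_{j=0}^{d+1}\frac1{j!}\,\mathbb E[\Delta^j\mathrm{He}_j(\epsilon_Y)\mid\epsilon,Z=z].$$
By joint Gaussianity, $\Pi_z$ is a polynomial whose degree is bounded independently of $s$. Since $\mathbb E[\mathrm{He}_j(\epsilon_Y)e^{it\epsilon_Y}]=(it)^je^{-t^2/2}$,
$$\mathbb E\big[e^{it\epsilon}(\Pi_1-\Pi_0)(\epsilon)\big]=it\,e^{-(1+b^2)t^2/2}F(\delta)(itb).$$
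The Fourier transform is injective, so equivalence of norms and (14) give $\|\Pi_1-\Pi_0\|_2=O(|s|^{d+1})$. The same bound then holds for $\|\ell_1-\ell_0\|_2$.

Next,
$$(\sqrt{\ell_1}-\sqrt{\ell_0})^2\le2(\ell_1-\ell_0)^2+\mathbf 1\{\ell_0<1/2\}.$$
By the inequalities of Markov and Jensen,
$$\mathbb P(\ell_0(\epsilon)<1/2)\le C\,\mathbb E\big[(\Lambda_{\tilde\Delta}-1)^{2d+2}\mid Z=0\big]=O(s^{2d+2}).$$
Replacing $\tilde\Delta$ by $\Delta$ changes the Hellinger distance by less than any power of $s$. Hence $h(\tau)=O(|s|^{d+1})$. Take $s=cn^{-1/(2d+2)}$ with $c$ small. Since $\|\tau\|\ge|s|$, Lemma A.1 gives $r_n(D)\ge cn^{-1/(2d+2)}$. ∎
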